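\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Sat}{\mathsf{Saturate}}
\newcommand{\Shift}{\mathsf{Shift}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Linear Subsidy for Envy-Free Allocations\\ in Hypergraphs of Small Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study envy-free allocation with subsidies when the $n$ agents are the vertices of a hypergraph and the items are its hyperedges, so that each item matters to at most $r$ agents. Valuations are monotone, with marginal values at most \$1. For $r=2$, Li, Sun, Suzuki and Xing showed that \$1 per agent suffices. For $r\ge3$, the best bound we know of in the literature is the $O(\log n)$ per agent that holds for all instances.

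We prove that $O(1+\log^2 r/\log n)$ per agent suffices, where an item may be given to any agent, and that such an allocation can be found in expected polynomial time. This bound is always $O(\log r)$, and it is an absolute constant for $r\le 2^{\sqrt{\log n}}$. The worst-case total subsidy is therefore $\Theta(n)$ for $2\le r\le 2^{\sqrt{\log n}}$.

We obtain the optimal \$1 per agent in two cases: when fewer than $\eu r$ items may be left unallocated, and when for every item some agent is neither an endpoint nor a neighbor of an endpoint. Finally, for linear hypergraphs with parallel hyperedges allowed, we show that every item can be given to one of its endpoints at the worst-case subsidy per agent of an instance with only $r$ agents.
\end{abstract}

\section{Introduction}

An allocation of indivisible goods is envy-free (EF) if every agent likes her own share at least as much as any other share. One item wanted by two agents is enough to rule this out, and a standard remedy is to add money from an outside source. Suppose that no item ever adds more than \$1 to the value of a bundle. How much money is needed in the worst case?

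Halpern and Shah \cite{HS19} introduced this question, and Brustle et al.\ \cite{BDNSV20} settled it for additive valuations: \$1 per agent, and $n-1$ in total, is sufficient and sometimes necessary. For monotone valuations no better lower bound is known. The upper bound per agent has fallen from $2(n-1)$ \cite{BDNSV20} to $n-3/2$ for $n\ge3$ \cite{KMSTY24}, then to $O(\sqrt{n\log n})$ \cite{DS26}, and most recently to $O(\log n)$ \cite{DMS26}. Whether a constant suffices is open.

Li, Sun, Suzuki and Xing \cite{LSSX25} obtained a constant by restricting who is interested in each item. In the graph model of Christodoulou et al.\ \cite{CFKS23}, agents are vertices, items are edges, and an item matters only to its two endpoints. Li et al.\ proved that every multigraph with monotone valuations has an EF \emph{orientation}, meaning that each item goes to one of its endpoints, with a subsidy of at most \$1 per agent.

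Their proof divides the items of each pair of agents separately. This is possible because the part of $j$'s bundle that matters to $i$ is of no interest to any third agent. That separation is lost as soon as an item can have three endpoints, and we know of no bound in the literature for this case other than the general one. In this work we show that the linear total subsidy persists when items have many more than two endpoints.

\subsection{Main results}

The \emph{rank} $r$ of an instance is the largest number of endpoints of an item. Multigraphs have rank 2, and rank $n$ is the unrestricted problem. All our results are for monotone valuations with marginal values at most 1. They are listed in Table~\ref{tab:results}, where $\eu=2.718\ldots$ and logarithms are to base 2.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Hypergraph & Allocation & Subsidy per agent\\
\hline
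Multigraph & orientation & $1$ \cite{LSSX25}\\
Arbitrary & complete & $O(\log n)$ \cite{DMS26}\\
\hline
Rank $r$ & complete & $O(1+\log^2 r/\log n)$ (Theorem~\ref{thm:main})\\
Rank $r$ & fewer than $\eu r$ items left & $1$ (Theorem~\ref{thm:partial})\\
No dominating item & complete & $1$ (Theorem~\ref{thm:sparse})\\
Linear, rank $r$ & orientation & same as for $r$ agents (Theorem~\ref{thm:linear})\\
\hline
\end{tabular}
\caption{Earlier bounds (top) and our bounds (bottom).}
\label{tab:results}
\end{table}

Our main result is that a subsidy of $O(1+\log^2r/\log n)$ per agent suffices at rank $r$. Nothing is assumed about the degrees, the number of items or the way hyperedges overlap. For every $r\le2^{\sqrt{\log n}}$, which for large $n$ includes every polylogarithmic rank, the total subsidy is $O(n)$ with a constant that does not depend on $r$. This is optimal up to that constant. More generally, the bound is $o(\log n)$ per agent whenever $r=n^{o(1)}$.

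The result has three limitations. The allocation need not be an orientation. The constant is large, and we have not optimized it. For $r=n^{\Omega(1)}$ we do not improve on \cite{DMS26}, and we invoke that result when $n<r^{16}$.

The proof has two phases. The first allocates all but $O(r)$ items with \$1 per agent, by finding rainbow cycles of exchanges. The second, which is the main technical contribution, inserts the remaining items. Each inserted item can create envy, and the danger is that these envies add up along a path. We measure this danger for a set $Z$ of bundles by the weight of a fractional cut. We then insert the items into random bundles of $Z$ and compute market-clearing prices. If the prices of the chosen bundles are close together, we are done. If not, we show that some price threshold cuts off a subset of $Z$ with a much lighter cut, and we try again inside that subset.

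Two further results hold under structural assumptions. Call an item \emph{dominating} if every agent is one of its endpoints or shares an item with one of them. If no item is dominating, then \$1 per agent and $n-1$ in total suffice, and this is tight. The condition holds, for example, if every agent has fewer than $2\sqrt n-2$ neighbors.

Next, call a hypergraph \emph{linear} if any two items have the same endpoints or at most one endpoint in common. For linear hypergraphs we show that solutions for the separate classes of parallel items can be merged into an EF orientation with no increase in the subsidy per agent. Multigraphs are linear, so this extends the \$1 bound of \cite{LSSX25} and gives a short new proof of it.

\subsection{Related works}

\paragraph{Fair Division in Graphs and Hypergraphs}
Christodoulou et al.\ \cite{CFKS23} showed that simple graphs always have allocations that are envy-free up to any item (EFX), but need not have EFX orientations. Lianeas et al.\ \cite{LSS26} extended the existence result to simple hypergraphs of girth at least four. Both papers give some items to non-incident agents, as we do in Sections~\ref{sec:partial} to~\ref{sec:sparse}. Bounded rank is also the Beck--Fiala condition of discrepancy theory. Its non-additive version was raised by Hollender et al.\ \cite{HMMS25} and studied for coverage functions by Avila et al.\ \cite{ARW26}. Discrepancy bounds imply subsidy bounds \cite{DF25}, but we do not use them.

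\paragraph{Fair Division with Subsidy}
The bound of \$1 per agent is also known for matroid rank valuations \cite{GIKMSTYY24}, for valuations with marginal values in $\{0,1\}$ \cite{BKNS22}, and for additive goods and chores \cite{LMS26}. The closest work to ours is that of Dupr\'e la Tour, Mackenzie and Suzuki \cite{DMS26}. They first allocate all but $n-1$ items with less than \$2 per agent, and then finish by a multiplicative-weights argument. Our first phase adapts their offers and exchange paths. Our second phase is different from theirs.

\paragraph{Techniques from Earlier Work}
Chaudhury et al.\ \cite{CGMMM21} introduced rainbow cycles to bound the number of unallocated items that few agents value, and we use the linear bound of Sivashankar \cite{Siv26}. The stability of minimum prices under a change of one item was applied to subsidies in \cite{DS26}. Our threshold argument is a form of region growing \cite{LR99}, and the repeated restriction to a subset was suggested by the clique versus independent set protocol of Yannakakis \cite{Yan91}. Section~\ref{sec:sparse} uses the minimal envied subsets of \cite{CKMS21}, and Section~\ref{sec:linear} uses a standard price-lowering argument for assignment markets \cite{DGS86}.

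\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of agents and $M$ a finite set of items. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Throughout the paper, valuations are monotone with marginal values at most 1:
\[
0\le v_i(S\cup\{g\})-v_i(S)\le1\qquad\text{for all }i\in N,\ S\subseteq M,\ g\in M.
\]
Running times count value queries and arithmetic operations.

An \emph{outcome} $(\bA,\bp)$ gives each agent $i$ a \emph{package} $(A_i,p_i)$, where the bundles $A_i\subseteq M$ are disjoint and the subsidies $p_i$ are nonnegative. It is \emph{complete} if the bundles cover $M$. The \emph{utility} of agent $i$ is $u_i=v_i(A_i)+p_i$, and the \emph{slack} of the arc $(i,j)$ is
\[
c(i,j)=u_i-v_i(A_j)-p_j.
\]
Note that $c(i,i)=0$. The outcome is \emph{envy-free} (EF) if all slacks are nonnegative. An arc is \emph{tight} if its slack is zero. A \emph{unit outcome} is an EF outcome, not necessarily complete, in which every subsidy is at most 1. Subtracting the smallest subsidy from all subsidies preserves EF, so a bound of $C$ per agent gives a total of at most $C(n-1)$.

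\paragraph{Hypergraphs}
Each item $g$ has a nonempty set $N(g)\subseteq N$ of \emph{endpoints}. With $E_i=\{g:i\in N(g)\}$, we require $v_i(S)=v_i(S\cap E_i)$ for all $S$. The \emph{rank} is $\max_g|N(g)|$. Two distinct agents are \emph{neighbors} if they are endpoints of a common item. An allocation is a \emph{partial orientation} if $A_i\subseteq E_i$ for all $i$, and an \emph{orientation} if it is also complete.

A linear total subsidy is needed already at rank 2.

\begin{example}\label{ex:lower}
There is one item, with endpoints $1$ and $2$, and both value it at $1$. In a complete EF outcome, an endpoint without the item has a subsidy at least $1$ larger than that of the recipient. Every other agent without the item must be paid as much. So $n-1$ agents receive at least $1$ each.
\end{example}

We use the following two results.

\begin{theorem}[Dupr\'e la Tour, Mackenzie and Suzuki \cite{DMS26}]\label{thm:dms}
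Every instance with $n$ agents has a complete EF outcome in which each subsidy is at most $2+5\log n$. It can be computed in polynomial time.
\end{theorem}

\begin{theorem}[Sivashankar \cite{Siv26}]\label{thm:rainbow}
Let the vertices of a digraph be partitioned into $k$ nonempty classes of size at most $d$, and suppose that every vertex has an out-neighbor in every other class. If $k>\eu d$, then some directed cycle visits each class at most once, and such a cycle can be found in expected polynomial time.
\end{theorem}

Theorem~\ref{thm:rainbow} is stated in \cite{Siv26} for in-neighbors, and reversing all arcs gives the form above. Appendix~\ref{app} contains a short proof of the existence statement.

\subsection{Algorithmic Components}

\paragraph{Raising the Subsidies ($\Sat$)}
In a unit outcome, an agent with subsidy exactly 1 is a \emph{root}. The outcome is \emph{saturated} if every agent can be reached from a root along tight arcs.

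\begin{lemma}\label{lem:saturate}
Every unit outcome can be turned into a saturated unit outcome in polynomial time, by raising subsidies only.
\end{lemma}
\begin{proof}
Let $d(x,j)$ be the shortest-path distance for the arc lengths $c$, and raise $p_j$ by
$\delta_j=\min_{x\in N}\{1-p_x+d(x,j)\}$.
Then $0\le\delta_j\le1-p_j$, and the new slacks $c(i,j)+\delta_i-\delta_j$ are nonnegative. If $x$ attains the minimum for $j$, then $1-p_x+d(x,j)=\delta_j\le\delta_x+d(x,j)$. Hence $\delta_x=1-p_x$, and $x$ becomes a root. The new slacks on a shortest path from $x$ to $j$ sum to $d(x,j)+\delta_x-\delta_j=0$.
\end{proof}

In a saturated outcome we fix a spanning forest of tight arcs, directed away from the roots, with one root in each tree. We write $\rho(i)$ for the root of the tree that contains $i$.

\paragraph{Shifting Packages ($\Shift(S)$)}
For a set $S$ of items, let
\[
t(S)=\min_{i\in N}\{u_i-v_i(S)\},
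\]
and fix an agent $\iota(S)$ who attains the minimum. No agent prefers $(S,t(S))$ to her own package, and $\iota(S)$ is indifferent. In a saturated outcome, let $i_0,\dots,i_q$ be the forest path from $\rho(\iota(S))$ to $\iota(S)$. The operation $\Shift(S)$ gives each $i_l$ with $l<q$ the package of $i_{l+1}$, and gives $i_q$ the package $(S,t(S))$. It changes no utility, and it releases the package of the root $i_0$.

\paragraph{Market-Clearing Prices}
Let $w$ be a real $n\times n$ matrix. The weight of a map $\phi:N\to N$ is $\sum_iw(i,\phi(i))$. Let $W$ be the maximum weight of a permutation. Let $W_j$ be the maximum weight of a map under which $j$ has at most two preimages and every other element has at most one. The next lemma is classical; see \cite{GS99} and \cite[Lemmas 4 and 5]{DS26}. We prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:prices}
Let $\beta_j=W_j-W\ge0$, and let $\sigma$ be a permutation of weight $W$. Then $w(i,\sigma(i))-\beta_{\sigma(i)}\ge w(i,j)-\beta_j$ for all $i,j\in N$.
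\end{lemma}

\section{Subsidy Bounds for Partial Allocations}\label{sec:partial}

In this section we allocate all but $O(r)$ items with \$1 per agent. Consider a saturated unit outcome, a root $x$ and an unallocated item $g$. Every agent $i$ has $u_i\ge v_i(A_x)+1\ge v_i(A_x\cup\{g\})$, and $u_x=v_x(A_x)+1$. Therefore
\begin{equation}\label{eq:offer}
0\le t(A_x\cup\{g\})\le1.
\end{equation}
An \emph{exchange cycle} consists of distinct roots $x_1,\dots,x_l$ and distinct unallocated items $g_1,\dots,g_l$, where $l\ge1$ and $x_0=x_l$, such that
\begin{equation}\label{eq:cycle}
x_s=\rho\bigl(\iota(A_{x_{s-1}}\cup\{g_s\})\bigr)\qquad\text{for }s=1,\dots,l.
\end{equation}

\begin{algorithm}[ht]
\caption{Partial Allocation with Unit Subsidies}\label{alg:partial}
\begin{algorithmic}[1]
\REQUIRE An instance of rank at most $r$.
\ENSURE A unit outcome with fewer than $\eu r$ unallocated items.
\STATE Start with empty bundles and zero subsidies.
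\WHILE{more than $\eu r$ items are unallocated}
\STATE Apply $\Sat$.
\IF{$t(A_x\cup\{g\})=1$ for some root $x$ and unallocated item $g$}
\STATE Add $g$ to $A_x$.
\ELSE
\STATE Find an exchange cycle, and apply $\Shift(A_{x_{s-1}}\cup\{g_s\})$ for all $s$ simultaneously.\label{line:cycle}
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cycle}
Whenever Line~\ref{line:cycle} is reached, an exchange cycle exists and can be found in expected polynomial time.
\end{lemma}
\begin{proof}
Let $x$ be a root and $g$ an unallocated item, so that $t(A_x\cup\{g\})<1$. An agent $i\notin N(g)$ has $u_i-v_i(A_x\cup\{g\})=u_i-v_i(A_x)\ge1$. Hence $\iota(A_x\cup\{g\})\in N(g)$.

For each unallocated item $g$, form the class $V_g=\{(g,\rho(i)):i\in N(g)\}$, which has at most $r$ vertices. For every $(g,x)\in V_g$ and every unallocated $g'\ne g$, draw an arc from $(g,x)$ to $\bigl(g',\rho(\iota(A_x\cup\{g'\}))\bigr)\in V_{g'}$. Theorem~\ref{thm:rainbow} gives a cyclic sequence of roots and distinct items that satisfies \eqref{eq:cycle}. If a root is repeated, we keep only the part between two closest occurrences of the same root.
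\end{proof}

\begin{theorem}\label{thm:partial}
For monotone valuations with marginal values at most $1$ on a hypergraph of rank at most $r$, there is an EF outcome with a subsidy of at most $1$ per agent that leaves fewer than $\eu r$ items unallocated. It can be computed in expected polynomial time.
\end{theorem}
\begin{proof}
Every iteration of Algorithm~\ref{alg:partial} allocates at least one more item, so it suffices to check that the outcome remains a unit outcome. If $t(A_x\cup\{g\})=1$, then nobody envies the package $(A_x\cup\{g\},1)$, and no utility falls.

In Line~\ref{line:cycle}, the shifts take place in the distinct trees of $x_1,\dots,x_l$, so their paths are disjoint. They release exactly the bundles $A_{x_1},\dots,A_{x_l}$, and each of these is contained in exactly one new package. Hence the bundles remain disjoint. No utility changes, nobody prefers a new package to her own, and the new subsidies lie in $[0,1]$ by \eqref{eq:offer}.
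\end{proof}

\section{Subsidy Bounds for Complete Allocations}\label{sec:complete}

We now insert the remaining items. Throughout this section, $(\bA,\bp)$ is a fixed unit outcome with utilities $u_i$ and slacks $c(i,j)$. Its unallocated items are $g_1,\dots,g_k$, where $k\ge1$, and
\[
H=N(g_1)\cup\dots\cup N(g_k).
\]
The following example shows that it matters where the items go, even if each goes to an agent who does not value it.

\begin{example}\label{ex:chain}
There are $k+1$ additive agents. The bundle $A_i$ consists of $k$ items, each worth $1$ to agent $i$ and, if $i>1$, to agent $i-1$. The item $g_i$ is worth $1$ to agent $i$. All other values are zero, so $\bA$ is EF without subsidies. If $g_i$ is added to $A_{i+1}$ for all $i\le k$, then each agent $i\le k$ envies agent $i+1$ by $1$, and agent $1$ needs a subsidy of $k$. If all $k$ items are added to $A_1$, no subsidy is needed.
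\end{example}

For a closed interval $J$, let $\len(J)$ be its length, let $J^{+s}$ be the set of points within distance $s$ of $J$, and let $\cl_J(z)$ be the point of $J$ nearest to $z$. The map $\cl_J$ is nondecreasing and 1-Lipschitz, and $\cl_J(z')-\cl_J(z)=\len([z,z']\cap J)$ for $z\le z'$.

\subsection{Placements and Levels}

A \emph{placement} is a tuple $(x_1,\dots,x_k)\in N^k$. It defines the bundles $B_j=A_j\cup\{g_s:x_s=j\}$. Let
\[
\mu(i,j)=v_i(B_j)-v_i(A_j)\ge0,\qquad w(i,j)=\mu(i,j)-c(i,j)=v_i(B_j)+p_j-u_i.
\]
Take $\beta$ and $\sigma$ from Lemma~\ref{lem:prices} for this matrix. We call $\beta_j$ the \emph{level} of $j$. If $\beta_j$ is deducted from the money attached to $B_j$, then each agent $i$ is content with $B_{\sigma(i)}$, and her utility falls by
\[
\alpha_i=\beta_{\sigma(i)}-w(i,\sigma(i))=\min_{j\in N}\{\beta_j-w(i,j)\}.
\]
Thus, for all $i,j\in N$,
\begin{align}
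\alpha_i&\le\beta_j+c(i,j),\label{eq:feasible}\\
\beta_{\sigma(i)}&=\alpha_i-c(i,\sigma(i))+\mu(i,\sigma(i)).\label{eq:step}
\end{align}
Taking $j=i$ in \eqref{eq:feasible} gives $\alpha_i\le\beta_i$. We write $I_i=[\alpha_i,\beta_i]$.

A placement is \emph{proper} if its entries are distinct. For a proper placement, let
\[
T=\{x_1,\dots,x_k\},\qquad L=\min_{x\in T}\beta_x,\qquad U=\max_{x\in T}\beta_x.
\]
Then $\mu(i,j)\le1$, and $\mu(i,j)>0$ only if $i\in H$ and $j\in T$.

We next describe how levels change along the cycles of $\sigma$ in a proper placement. Call $i$ a \emph{climber} if $\mu(i,\sigma(i))>0$. If $i$ is not a climber, then $\beta_{\sigma(i)}\le\alpha_i\le\beta_i$ by \eqref{eq:step}. On a cycle without climbers these inequalities must all be equalities. So every agent $i$ on such a cycle has $\len(I_i)=0$ and $w(i,\sigma(i))=0$.

Cut every other cycle after each of its climbers, and call the pieces \emph{runs}. A run $R=(i_0,\dots,i_q)$ has $i_{l+1}=\sigma(i_l)$ for $l<q$, and its only climber is $i_q$. We say that it goes from $x=i_0$ to $y=\sigma(i_q)$. Both $x$ and $y$ are images of climbers, so both lie in $T$. By \eqref{eq:step},
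\begin{equation}\label{eq:run}
\beta_x=\beta_{i_0}\ge\alpha_{i_0}\ge\beta_{i_1}\ge\alpha_{i_1}\ge\dots\ge\beta_{i_q}\ge\alpha_{i_q}\ge\beta_y-1.
\end{equation}

Our first lemma says that only the levels in $T$ need to be controlled.

\begin{lemma}\label{lem:trim}
From any proper placement one can compute a complete EF outcome in which every subsidy is at most $U-L+2$.
\end{lemma}
\begin{proof}
Let $f=\cl_{[L-1,U]}$. Attach the subsidy $p_j+U-f(\beta_j)\in[0,U-L+2]$ to $B_j$, and give agent $i$ the package of $B_{\sigma(i)}$. Agent $i$ values the package of $B_j$ at $u_i+U-(f(\beta_j)-w(i,j))$. So it suffices to show that
\[
f(\beta_{\sigma(i)})-w(i,\sigma(i))=f(\alpha_i)\le f(\beta_j)-w(i,j)\qquad\text{for all }i,j.
\]
If $i$ lies in a run, then $\alpha_i$ and $\beta_{\sigma(i)}$ lie in $[L-1,U]$ by \eqref{eq:run}, and the equality is the definition of $\alpha_i$. Otherwise $w(i,\sigma(i))=0$ and $\beta_{\sigma(i)}=\alpha_i$, and the equality holds again.

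For the inequality, suppose first that $j\notin T$. Then $w(i,j)=-c(i,j)$, and \eqref{eq:feasible} gives $f(\alpha_i)\le f(\beta_j)+c(i,j)$. If $j\in T$, then $f(\beta_j)=\beta_j\ge L$ and $w(i,j)\le1$. Hence $f(\beta_j)-w(i,j)\ge\max\{\alpha_i,L-1\}\ge f(\alpha_i)$.
\end{proof}

\subsection{Links and Tolls}

Let $Z\subseteq N$. A \emph{link} of $Z$ is a sequence $(i_0,\dots,i_q,i_{q+1})$ with $q\ge0$ in which $i_0,\dots,i_q$ are distinct, $i_q\in H$, and $i_0,i_{q+1}\in Z$. Links of small total slack are the routes along which envy accumulates in Example~\ref{ex:chain}. A vector $\tau\in\mathbb R_{\ge0}^N$ is a \emph{toll} for $Z$ if every link of $Z$ satisfies
\begin{equation}\label{eq:toll}
\sum_{l=0}^q\bigl(\tau_{i_l}+c(i_l,i_{l+1})\bigr)\ge1.
\end{equation}
We write $\tau(R)=\sum_{i\in R}\tau_i$ and $\|\tau\|=\tau(N)$. The indicator vector of $H$ is a toll for $N$. A placement is \emph{in} $Z$ if all its entries lie in $Z$.

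\begin{lemma}\label{lem:light}
If $Z$ has a toll $\tau$ with $\|\tau\|\le1$, then every proper placement in $Z$ has $U-L\le2$.
\end{lemma}
\begin{proof}
Since $w(i,i)\ge0$, we have $W\ge0$. So it suffices to show that $W_j\le2$ for all $j$. Let $\phi$ be a map of the kind that defines $W_j$. Its arcs $(i,\phi(i))$ form disjoint cycles and at most one path, which leads into a cycle at $j$.

Cut the cycles and the path after every agent $i$ with $\mu(i,\phi(i))>0$. A piece that contains no such agent has weight at most 0. The first piece of the path has weight at most 1. Every other piece $R$, followed by the image of its last agent, is a link of $Z$. By \eqref{eq:toll}, its weight is at most $1-\sum_{i\in R}c(i,\phi(i))\le\tau(R)$. The pieces are disjoint, so $\phi$ has weight at most $1+\|\tau\|\le2$.
\end{proof}

When the toll is heavier, we use the levels to find a better set. For the next two lemmas, fix a toll $\tau$ for $Z$ and a proper placement in $Z$. For $J\subseteq\mathbb R$, let
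\[
\tau[J]=\sum_{i:\,\beta_i\in J}\tau_i.
\]
The key fact is that the intervals $I_i$ can be long in a range of levels only if there is toll near that range.

\begin{lemma}\label{lem:gaps}
For every closed interval $J$, we have $\sum_{i\in N}\len(I_i\cap J)\le3\,\tau[J^{+3}]$.
\end{lemma}
\begin{proof}
Only agents in runs contribute to the sum. A run $R$ from $x$ to $y$, followed by $y$, is a link of $Z$. Summing \eqref{eq:step} over $R$ and using \eqref{eq:toll} gives
\begin{equation}\label{eq:runtoll}
\sum_{i\in R}\len(I_i)\le\beta_x-\beta_y+1-\sum_{i\in R}c(i,\sigma(i))\le\beta_x-\beta_y+\tau(R).
\end{equation}
Let $K=J^{+2}$, and define the \emph{drop} of the run as $D(R)=\cl_K(\beta_x)-\cl_K(\beta_y)$. The drops sum to zero around each cycle.

Suppose that $D(R)<0$. Then $\beta_x<\beta_y$, and $[\beta_x,\beta_y]$ meets $K$. By \eqref{eq:run}, this interval and all levels of agents in $R$ lie in $[\beta_y-1,\beta_y]$, which is therefore contained in $J^{+3}$. By \eqref{eq:runtoll}, $-D(R)\le\beta_y-\beta_x\le\tau(R)$. Since the runs are disjoint and the drops sum to zero,
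\begin{equation}\label{eq:drops}
\sum_R\max\{D(R),0\}=\sum_R\max\{-D(R),0\}\le\tau[J^{+3}].
\end{equation}

Now consider a run $R$ from $x$ to $y$ such that $I_i$ meets $J$ for some $i\in R$. We bound its contribution to the sum in two cases.

\emph{Case 1: $\beta_x\le\beta_y+1$.} By \eqref{eq:run}, the interval $[\beta_y-1,\beta_y+1]$ contains $I_i$ for all $i\in R$. It meets $J$, so it is contained in $K$. Hence all levels of agents in $R$ lie in $K$, and $D(R)=\beta_x-\beta_y$. By \eqref{eq:runtoll}, the contribution is at most $D(R)+\tau(R)$.

\emph{Case 2: $\beta_x>\beta_y+1$.} By \eqref{eq:run}, the intervals $I_i$ with $i\in R$ have disjoint interiors and lie in $[\beta_y-1,\beta_y]\cup[\beta_y,\beta_x]$. Translation by 1 maps $[\beta_y-1,\beta_y]\cap J$ into $[\beta_y,\beta_x]\cap K$. So the contribution is at most $2\len([\beta_y,\beta_x]\cap K)=2D(R)$.

Summing over these runs and using \eqref{eq:drops}, the total is at most $2\tau[J^{+3}]+\tau[K]\le3\tau[J^{+3}]$.
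\end{proof}

For a threshold $\theta\in\mathbb R$, define
\begin{align*}
Z^+_\theta&=\{x\in Z:\beta_x\ge\theta\},&
\tau^+_{\theta,i}&=\tau_i\cdot\mathbf 1[\beta_i\ge\theta-1]+\len(I_i\cap[\theta-1,\theta]),\\
Z^-_\theta&=\{x\in Z:\beta_x\le\theta\},&
\tau^-_{\theta,i}&=\tau_i\cdot\mathbf 1[\beta_i\le\theta+1]+\len(I_i\cap[\theta,\theta+1]).
\end{align*}

\begin{lemma}\label{lem:split}
The vectors $\tau^+_\theta$ and $\tau^-_\theta$ are tolls for $Z^+_\theta$ and $Z^-_\theta$, respectively. Moreover, with $\Omega=[\theta-4,\theta+4]$,
\[
\|\tau^+_\theta\|\le\tau[(\theta+4,\infty)]+4\tau[\Omega],\qquad
\|\tau^-_\theta\|\le\tau[(-\infty,\theta-4)]+4\tau[\Omega].
\]
\end{lemma}
\begin{proof}
For any closed interval $J$ and any agents $i,j$, inequality \eqref{eq:feasible} gives
\begin{equation}\label{eq:descent}
\cl_J(\beta_i)-\cl_J(\beta_j)\le\len(I_i\cap J)+c(i,j).
\end{equation}
Consider a link $(i_0,\dots,i_{q+1})$ of $Z^+_\theta$. It is also a link of $Z$. If $i_0,\dots,i_q$ all have level at least $\theta-1$, then $\tau^+_\theta\ge\tau$ on these agents, and \eqref{eq:toll} holds. Otherwise the link descends from $\beta_{i_0}\ge\theta$ to a level below $\theta-1$. Summing \eqref{eq:descent} along this part, with $J=[\theta-1,\theta]$, gives \eqref{eq:toll} for $\tau^+_\theta$.

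Similarly, consider a link of $Z^-_\theta$. If $i_0,\dots,i_q$ all have level at most $\theta+1$, the old toll suffices. Otherwise the link descends from a level above $\theta+1$ to $\beta_{i_{q+1}}\le\theta$, and we sum \eqref{eq:descent} with $J=[\theta,\theta+1]$.

The bounds on the norms follow from Lemma~\ref{lem:gaps}, since $J^{+3}\subseteq\Omega$ for both choices of $J$.
\end{proof}

\subsection{The Algorithm}

To apply Lemma~\ref{lem:split}, we need many members of $Z$ on both sides of the threshold. Call a proper placement in $Z$ \emph{typical} if
\[
|Z^+_{U-4}|\ge\frac{|Z|}{4k}\qquad\text{and}\qquad|Z^-_{L+4}|\ge\frac{|Z|}{4k}.
\]

\begin{lemma}\label{lem:typical}
Let $|Z|\ge4k^2$, and draw $x_1,\dots,x_k$ independently and uniformly from $Z$. The placement is typical with probability at least $3/8$.
\end{lemma}
\begin{proof}
Two entries coincide with probability at most $k^2/(2|Z|)\le1/8$.

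Let $\beta^s$ be the vector of levels obtained when $g_s$ is left out and all other items are placed as before. Putting $g_s$ back raises each entry in one column of $w$ by an amount in $[0,1]$. This raises $W$ by an amount in $[0,1]$ and each $W_j$ by an amount in $[0,2]$. Hence $|\beta_j-\beta^s_j|\le2$ for all $j$.

Call $x\in Z$ \emph{$s$-extreme} if fewer than $|Z|/(4k)$ members $z$ of $Z$ have $\beta^s_z\ge\beta^s_x$, or fewer than $|Z|/(4k)$ have $\beta^s_z\le\beta^s_x$. Fewer than $|Z|/(2k)$ members of $Z$ are $s$-extreme, and $x_s$ is independent of $\beta^s$. So with probability at least $1/2$ there is no $s$ for which $x_s$ is $s$-extreme.

In that event, for every $s$, at least $|Z|/(4k)$ members $z$ have $\beta_z\ge\beta_{x_s}-4$, and at least $|Z|/(4k)$ have $\beta_z\le\beta_{x_s}+4$. It remains to apply this to entries of levels $U$ and $L$.
\end{proof}

Fix an integer $\lambda\ge2$. A pair $(Z,\tau)$ is \emph{ample} if $\tau$ is a toll for $Z$ and
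\[
|Z|\ge k\qquad\text{and}\qquad|Z|\ge4k^2\|\tau\|^\lambda.
\]
Algorithm~\ref{alg:complete} maintains an ample pair and shrinks $Z$ for as long as it can.

\begin{algorithm}[ht]
\caption{Completing a Unit Outcome}\label{alg:complete}
\begin{algorithmic}[1]
\REQUIRE A unit outcome with $k\ge1$ unallocated items, and an integer $\lambda\ge2$ with $n\ge4k^2|H|^\lambda$.
\ENSURE A complete EF outcome.
\STATE Let $Z\gets N$, and let $\tau$ be the indicator vector of $H$.
\WHILE{$\|\tau\|>1$}
\STATE Draw random placements in $Z$ until one is typical.
\STATE Let $\Theta$ be the set of numbers $L+4+9s$, for $s=0,1,2,\dots$, that are at most $U-4$.
\IF{$(Z^+_\theta,\tau^+_\theta)$ or $(Z^-_\theta,\tau^-_\theta)$ is ample for some $\theta\in\Theta$}
\STATE Replace $(Z,\tau)$ by such a pair.
\ELSE
\STATE Return the outcome of Lemma~\ref{lem:trim} for the current placement.\label{line:stop}
\ENDIF
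\ENDWHILE
\STATE Return the outcome of Lemma~\ref{lem:trim} for any proper placement in $Z$.\label{line:light}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:growth}
If Algorithm~\ref{alg:complete} returns in Line~\ref{line:stop}, then $U-L\le557+738\ln(4k)/\lambda$.
\end{lemma}
\begin{proof}
We may assume that $\Theta$ is nonempty, since otherwise $U-L<8$. Let $\theta_0<\dots<\theta_{S-1}$ be its elements, so that $U-L<8+9S$. The windows $[\theta_s-4,\theta_s+4]$ are disjoint. Let $b_s$, $\omega_s$ and $a_s$ be the fractions of $\|\tau\|$ carried by agents whose levels are below, inside and above the $s$-th window. These three numbers sum to 1.

The pair $(Z,\tau)$ is ample and $\|\tau\|>1$, so $|Z|\ge4k^2$. The placement is typical, so both sets $Z^\pm_{\theta_s}$ have at least $|Z|/(4k)\ge k$ members. Neither of the two new pairs is ample, and therefore
\[
|Z^\pm_{\theta_s}|<4k^2\|\tau^\pm_{\theta_s}\|^\lambda\le|Z|\bigl(\|\tau^\pm_{\theta_s}\|/\|\tau\|\bigr)^\lambda.
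\]
The two sets cover $Z$. With $\eta=(4k)^{-1/\lambda}$, Lemma~\ref{lem:split} now gives
\begin{gather}
a_s+4\omega_s>\eta,\qquad b_s+4\omega_s>\eta,\label{eq:start}\\
(a_s+4\omega_s)^\lambda+(b_s+4\omega_s)^\lambda>1.\label{eq:cover}
\end{gather}

We claim that $\omega_s\ge\min\{a_s,b_s\}/40$. Suppose not. By symmetry assume that $b=b_s\le a_s$, so that $0<b\le1/2$ and $\omega_s<b/40$. Then $b_s+4\omega_s<1.1b$ and $a_s+4\omega_s=1-b+3\omega_s<1-0.9b$. Both bounds are less than 1, and $\lambda\ge2$. So the left side of \eqref{eq:cover} is less than
\[
(1.1b)^2+(1-0.9b)^2=1-b(1.8-2.02b)<1,
\]
which is a contradiction.

As $s$ increases, $b_s$ does not decrease and $a_s$ does not increase. So the indices with $b_s\le a_s$ form an initial segment $0,\dots,S'-1$. Suppose that $S'\ge2$. By \eqref{eq:start}, $b_1\ge b_0+\omega_0>\eta/4$. By the claim, $b_{s+1}\ge b_s+\omega_s\ge\frac{41}{40}b_s$ for $s\le S'-2$. Therefore
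\[
\frac12\ge b_{S'-1}\ge\Bigl(\frac{41}{40}\Bigr)^{S'-2}\,\frac\eta4.
\]
Since $\ln(41/40)\ge1/41$, we obtain $S'\le2+41\ln(2/\eta)$, and this also holds if $S'<2$. The same argument, read from the top window downwards, bounds the number of indices with $a_s\le b_s$. Hence
\[
S\le4+82\ln(2/\eta)\le61+82\ln(4k)/\lambda,
\]
and the lemma follows from $U-L<8+9S$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\lambda\ge2$ is an integer and $n\ge4k^2|H|^\lambda$, then Algorithm~\ref{alg:complete} runs in expected polynomial time and returns a complete EF outcome in which every subsidy is at most $559+738\ln(4k)/\lambda$.
\end{lemma}
\begin{proof}
The first pair is ample by assumption, and every later pair is ample by construction. Each replacement removes from $Z$ an agent of level $L$ or $U$, so there are at most $n$ iterations. Inside the loop $|Z|\ge4k^2$, so by Lemma~\ref{lem:typical} an iteration needs at most $8/3$ draws in expectation. The levels are computed by maximum-weight matchings. A proper placement has $0\le\beta_j\le W_j\le k+1$, so $|\Theta|=O(k)$.

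In Line~\ref{line:light} a proper placement exists because $|Z|\ge k$. The subsidy bound follows from Lemma~\ref{lem:trim}, together with Lemma~\ref{lem:growth} for Line~\ref{line:stop} and Lemma~\ref{lem:light} for Line~\ref{line:light}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $2\le r\le n$. For monotone valuations with marginal values at most $1$ on a hypergraph with $n$ agents and rank at most $r$, there is a complete EF outcome, not necessarily an orientation, in which every subsidy is
\[
O\Bigl(1+\frac{\log^2r}{\log n}\Bigr).
\]
The implied constant is absolute, and the outcome can be computed in expected polynomial time using value queries. In particular, the total subsidy is always $O(n\log r)$, and it is $O(n)$ if $r\le2^{\sqrt{\log n}}$.
\end{theorem}
\begin{proof}
If $n<r^{16}$, then $\log n<256\log^2r/\log n$, and we apply Theorem~\ref{thm:dms}.

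Suppose that $n\ge r^{16}$. Theorem~\ref{thm:partial} gives a unit outcome with $k<\eu r\le r^3$ unallocated items. If $k=0$, we are done. Otherwise $|H|\le kr\le r^4$. Let $\lambda=\lfloor\frac18\log_rn\rfloor\ge2$. Then
\[
4k^2|H|^\lambda\le r^{8+4\lambda}\le r^{8\lambda}\le n,
\]
so Lemma~\ref{lem:complete} applies. Finally, $\ln(4k)\le5\ln r$ and $\lambda\ge\frac1{12}\log_rn$, which gives $\ln(4k)/\lambda\le60\ln^2r/\ln n$.
\end{proof}

By Example~\ref{ex:lower}, the bound $O(n)$ is optimal up to a constant factor.

\section{Improved Bounds for Sparse Hypergraphs}\label{sec:sparse}

Recall that an item is dominating if every agent is one of its endpoints or a neighbor of one of them. In this section we prove the exact bound when there is no such item. We first show that, in every hypergraph, the unallocated items can be made so unattractive that nobody would take all of them together with the largest subsidy.

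\begin{lemma}\label{lem:pool}
Every instance has a unit outcome that is a partial orientation and whose set $P$ of unallocated items satisfies $v_i(P)+1\le u_i$ for all $i\in N$.
\end{lemma}
\begin{proof}
The unit outcomes that are partial orientations form a nonempty compact set. Among those that maximize $\sum_iu_i$, choose one with the fewest roots. By Lemma~\ref{lem:saturate} and maximality, it is saturated. In particular it has a root, so $u_i\ge1$ for all $i$.

Suppose that $t(P)<1$, and let $S\subseteq P$ be inclusion-minimal with $t(S)<1$. Then $S\ne\emptyset$. For any $g\in S$ we have $t(S)\ge t(S\setminus\{g\})-1\ge0$. Apply $\Shift(S)$, and leave the released bundle unallocated. Then let every agent discard the items of which she is not an endpoint. Discarding does not change her utility and cannot increase anyone's envy. The result is a unit outcome and a partial orientation, with the same utilities and one root fewer. This is a contradiction, so $t(P)\ge1$.
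\end{proof}

\begin{theorem}\label{thm:sparse}
For monotone valuations with marginal values at most $1$ on a hypergraph with no dominating item, there is a complete EF outcome, not necessarily an orientation, with a subsidy of at most $1$ per agent and $n-1$ in total. Both bounds are tight for $n\ge3$.
\end{theorem}
\begin{proof}
Start from the outcome of Lemma~\ref{lem:pool}. Give each $g\in P$ to an agent who is neither an endpoint of $g$ nor a neighbor of one. Let $P_j$ be the set of items that agent $j$ receives in this way. No utility changes.

Consider agents $i\ne j$. If $P_j\cap E_i=\emptyset$, then $i$ values $j$'s package as before. Otherwise $i$ is an endpoint of an item of $P_j$, so $i$ and $j$ are not neighbors. Since $A_j\subseteq E_j$, we have $A_j\cap E_i=\emptyset$, and
\[
v_i(A_j\cup P_j)+p_j=v_i(P_j)+p_j\le v_i(P)+1\le u_i.
\]
So the outcome is EF. Example~\ref{ex:lower} has no dominating item for $n\ge3$, which proves tightness.
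\end{proof}

Suppose that every agent has at most $\Delta$ neighbors. For an item with $s$ endpoints, the endpoints and their neighbors number at most $s+s(\Delta-s+1)=s(\Delta+2-s)$. Hence Theorem~\ref{thm:sparse} applies if $r(\Delta+1)<n$, and it applies at every rank if $\Delta<2\sqrt n-2$.

\section{Orientations of Linear Hypergraphs}\label{sec:linear}

We finally return to orientations. A \emph{class} is a maximal set of items with the same endpoints, and its \emph{local instance} consists of these items and these endpoints. In a linear hypergraph, any two agents are endpoints of at most one common class.

Let $s(r)$ be the least number such that every instance with at most $r$ agents has a complete EF outcome with all subsidies at most $s(r)$. It is known that $s(2)=1$ and $s(3)\le3/2$ \cite{KMSTY24}, and Theorem~\ref{thm:dms} gives $s(r)\le2+5\log r$.

\begin{theorem}\label{thm:linear}
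Consider monotone valuations on a linear hypergraph. If every local instance has a complete EF outcome with subsidies at most $C$, then the whole instance has an EF orientation with subsidies at most $C$. Consequently, for marginal values at most $1$, the worst-case subsidy per agent for EF orientations of linear hypergraphs of rank at most $r$ is exactly $s(r)$.
\end{theorem}
\begin{proof}
Give each agent who has no incident item an empty class of her own. In each local solution, raise all subsidies equally until the largest is $C$. Call the local bundles \emph{parts}, so that a class has as many parts as endpoints. Empty parts are regarded as distinct. A part is \emph{available} to an agent if she is an endpoint of its class.

A \emph{state} consists of a price $\pi(X)\in[0,C]$ for every part $X$, and an assignment of distinct parts $X_i$ to the agents, with two properties. First, $X_i$ is a \emph{favorite} of $i$, meaning that it is available to $i$ and maximizes $v_i(X)-\pi(X)$ among her available parts. Second, the surplus $z_i=v_i(X_i)-\pi(X_i)$ is nonnegative.

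A state exists. Price each part at $C$ minus its local subsidy, and let each agent choose the best of her own local bundles. Local envy-freeness makes this part a favorite. The surplus is nonnegative because every class has a part of price 0.

Among the states of minimum total price, which exist by compactness, choose one with the fewest unassigned parts of positive price. We claim that there are no such parts. Suppose that $X$ is one. Let $\mathcal R$ be the smallest set of parts that contains $X$ and contains $X_i$ whenever it contains a favorite of $i$.

If some $Y\in\mathcal R$ has price 0, move the agents along a shortest chain of favorites from $X$ to $Y$. Then $X$ becomes assigned and $Y$ becomes unassigned, contradicting the choice of the state. Otherwise, lower all prices in $\mathcal R$ by the same small amount. An agent with $X_i\in\mathcal R$ still holds a favorite, and so does every other agent, because she had no favorite in $\mathcal R$. This contradicts the minimality of the total price, and the claim follows.

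In each class, the number of unassigned parts equals the number of endpoints whose assigned part lies in another class. Match these parts to these endpoints arbitrarily. Every agent $j$ now holds exactly one part from each class of which she is an endpoint. Let $A_j$ be the union of these parts, and let $p_j=C-\pi(X_j)\in[0,C]$. This is an orientation, and $u_i\ge z_i+C$ by monotonicity.

Consider agents $i\ne j$. If they have no common class, then $v_i(A_j)+p_j\le C\le u_i$. Otherwise, by linearity, $v_i(A_j)=v_i(Y)$, where $Y$ is the part that $j$ holds from their unique common class. Either $Y=X_j$ or $\pi(Y)=0$. In both cases $p_j\le C-\pi(Y)$, so
\[
v_i(A_j)+p_j\le v_i(Y)-\pi(Y)+C\le z_i+C\le u_i.
\]
This proves the first statement, and with it the upper bound $s(r)$. For the lower bound, any instance with at most $r$ agents can be viewed as a linear hypergraph with a single class.
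\end{proof}

\section{Conclusion}

We have shown that a linear total subsidy eliminates envy for monotone valuations whenever every item matters to at most $2^{\sqrt{\log n}}$ agents. Three questions remain. The first is whether a constant subsidy per agent suffices for $r=n^{\varepsilon}$, and ultimately for $r=n$. Our second phase needs many more bundles than there are agents interested in the remaining items, so the unrestricted case calls for a further idea. The second is whether \$1 per agent suffices at rank 3 in the presence of dominating items. The third is whether Theorem~\ref{thm:main} holds for orientations of hypergraphs that are not linear.

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app}

Both statements below are known. We include their proofs for completeness.

\subsection{Proof of the Existence Statement in Theorem~\ref{thm:rainbow}}

\begin{proof}
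Suppose that there is no such cycle, and pick one vertex from each class, independently and uniformly. The picked vertices induce an acyclic digraph, which has at most one Hamiltonian path. For each of the $k!$ orderings of the classes, the picked vertices form a path in that order with probability at least $d^{-(k-1)}$. Taking expectations gives $k!\le d^{k-1}\le d^k$. Since $k!>(k/\eu)^k$, it follows that $k<\eu d$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prices}}

\begin{proof}
Form a complete digraph on the columns in which the arc from $\sigma(i)$ to $j$ has weight $w(i,j)-w(i,\sigma(i))$. Since $\sigma$ is optimal, no cycle has positive weight. Let $q_j\ge0$ be the maximum weight of a walk that ends at $j$, where the empty walk is allowed. Extending a walk by one arc shows that
\begin{equation}\label{eq:support}
w(i,\sigma(i))-q_{\sigma(i)}\ge w(i,j)-q_j\qquad\text{for all }i,j.
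\end{equation}
It remains to show that $q_j=W_j-W$. The maximum that defines $q_j$ is attained by a simple path. Moving the agents along this path gives a map of the kind that defines $W_j$, of weight $W+q_j$.

Conversely, such a map is either a permutation, in which case its weight is at most $W$, or it uses $j$ twice and misses one column $l$. In the second case, summing \eqref{eq:support} over the agents bounds its weight by $W+q_j-q_l\le W+q_j$.
\end{proof}

\end{document}
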